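# Bi-Lipschitz Operators on Hilbert Spaces That Are Not Compositions of Lipschitz Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for variational inequalities make an operator monotone by a monotone change of variables. We show that this reduction can fail however often it is repeated. Every real Hilbert space of dimension at least two carries bi-Lipschitz bijections, with distortion arbitrarily close to one, that are not finite compositions of Lipschitz monotone operators. The examples preserve orientation in finite dimensions, and adjoining any other bi-Lipschitz bijection does not remove the failure. The bi-Lipschitz group has at least continuum many components in the Lipschitz metric, in contrast with Kuiper's theorem for linear operators. For $L$-Lipschitz relaxed $(\mu,\nu)$-cocoercive operators, two strongly monotone factors suffice if $\mu L^2<\nu+L$. If $\mu L^2>\nu+L$, some real-analytic bijection in the class admits no finite Lipschitz monotone factorization.

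## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension at least two. For a closed convex set $C\subset H$ and operators $f:C\to H$ and $\varphi:C\to C$, the generalized variational inequality [2] asks for $x^\dagger\in C$ with

$$\langle f(x^\dagger),\varphi(x)-\varphi(x^\dagger)\rangle\ge0,\qquad\forall x\in C. \tag{1}$$

Zhu, Shahzad, and Asiri [1] solve (1) jointly with a fixed-point problem and a variational inequality for a second operator $g$. They assume that $\varphi$ is strongly monotone and that $f$ is inverse strongly $\varphi$-monotone. They take $g$ to be $L$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive in the sense of Verma [3], with $\mu L^2<\nu$.

Both hypotheses are statements about factorization. The operator $g$ is strongly monotone, and $f=A\circ\varphi$ with $A$ monotone. Compositions of monotone operators have also been studied directly [4]. A composition of finitely many Lipschitz strongly monotone operators can be inverted one factor at a time by the contraction principle. The reach of this approach therefore depends on the following question.

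> Apart from orientation in finite dimensions, is every Lipschitz bijection of $H$ with Lipschitz inverse a finite composition of Lipschitz monotone operators?

The known results point to a positive answer. Every matrix of positive determinant is a product of five positive definite matrices [5]. In separable infinite-dimensional Hilbert space, the group of invertible linear operators is contractible [6], so every linear isomorphism factors. Bartlett, Evans, and Long [7] factor orientation-preserving diffeomorphisms with Lipschitz derivative, on a ball of $\mathbb R^d$, into small Lipschitz perturbations of the identity. Abdelgalil and Georgiou [8] factor every diffeomorphism of a closed connected Riemannian manifold that is isotopic to the identity into optimal transport maps.

We prove that the answer is negative in every dimension at least two, finite or infinite.

- Theorem 7 shows that the planar logarithmic spiral does not factor, even after any bi-Lipschitz bijection of any Hilbert space is adjoined. It also gives a positive lower bound, independent of the dimension, on the error of approximation by compositions of given length and Lipschitz bound.
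- Theorem 9 locates the transition for relaxed cocoercive operators. The number of strongly monotone factors required is one, two, or infinite, with thresholds $\mu L^2=\nu$ and $\mu L^2=\nu+L$. We do not decide the equality case $\mu L^2=\nu+L$.
- Theorem 11 gives a second obstruction in infinite dimensions. It persists when all bi-Lipschitz finite-rank perturbations of the identity, including the spirals, are allowed as extra factors.

The logarithmic spiral is classical [9, 10], and in the plane its failure to factor follows from counting turns. In infinite dimensions there is no such count to begin with. The factors need not be close to affine on any ball, and the obstruction is invisible on finite-dimensional subspaces (Remark 12). Our main step, Proposition 6, flattens the successive images of a subspace without linearizing the factors.

We use the extremal-slope argument of Preiss [11] and Bates et al. [12]. The example in Theorem 11 combines corrugations in the style of Nash [13] with a new coordinate at each scale, a device used by Ives and Preiss [14]. The positive part of Theorem 9 is the familiar regularization of cohypomonotone operators [15], in the parameter range of [16]. We do not address the different problem of factoring into maps of small distortion [10].

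## 2. Preliminaries

For two points $u,v$, write $\Delta x=u-v$ and $\Delta f=f(u)-f(v)$. An operator $f$ is called

(i) monotone if $\langle\Delta f,\Delta x\rangle\ge0$;

(ii) strongly monotone if $\langle\Delta f,\Delta x\rangle\ge\lambda\|\Delta x\|^2$ for some $\lambda>0$;

(iii) inverse strongly $\varphi$-monotone if $\langle\Delta f,\Delta\varphi\rangle\ge\vartheta\|\Delta f\|^2$ for some $\vartheta>0$;

(iv) relaxed $(\mu,\nu)$-cocoercive, where $\mu,\nu>0$, if

$$\langle\Delta f,\Delta x\rangle\ge-\mu\|\Delta f\|^2+\nu\|\Delta x\|^2. \tag{2}$$

Each inequality is required for all $u,v$ in the domain. The orthogonal projection onto a closed subspace $E$ is denoted by $P_E$.

Let $\mathcal B=\mathcal B(H)$ be the group of Lipschitz bijections of $H$ with Lipschitz inverse, with the metric $\|F(0)-G(0)\|+\operatorname{Lip}(F-G)$. Let $\mathcal M$ be the set of Lipschitz strongly monotone operators $H\to H$, and let $\mathcal F$ be the set of their finite compositions.

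**Definition 1.** A *monotone chain* of length $k$ and bound $\kappa\ge1$ on a set $C\subset H$ is a sequence of operators $f_0=I,f_1,\dots,f_k:C\to H$ such that

$$\langle\Delta f_j,\Delta f_{j-1}\rangle\ge0,\qquad\|\Delta f_j\|\le\kappa\|\Delta f_{j-1}\|,\qquad1\le j\le k. \tag{3}$$

We say that $f_k$ *ends* the chain.

Equivalently, $f_j=A_j\circ f_{j-1}$, where $A_j$ is monotone and $\kappa$-Lipschitz on $f_{j-1}(C)$. When $\varphi$ is Lipschitz, the operators $I,\varphi,f$ of [1] form a chain of length two.

**Lemma 2.**

(i) *Every Lipschitz strongly monotone operator from a subset of $H$ into $H$ extends to a member of $\mathcal M$. Moreover, $\mathcal F$ is a subgroup of $\mathcal B$.*

(ii) *If $f_k$ ends a monotone chain of length $k$ on $C$ and $\|\Delta f_k\|\ge c\|\Delta x\|$ for some $c>0$, then $f_k$ is the restriction of a composition of $2k$ members of $\mathcal M$.*

(iii) *The connected components of $\mathcal B$ are the cosets $\mathcal F\circ F$.*

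*Proof.* (i) If $\varphi$ is $L$-Lipschitz and strongly monotone with constant $\lambda$, then

$$\|\Delta x-\tau\Delta\varphi\|^2\le(1-2\tau\lambda+\tau^2L^2)\|\Delta x\|^2.$$

Hence $I-\tau\varphi$ is a strict contraction for small $\tau>0$. By Kirszbraun's theorem [17], a Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant. If $N$ is this extension, then $(I-N)/\tau\in\mathcal M$ extends $\varphi$. The same estimate and the contraction principle show that members of $\mathcal M$ are bijective. Their inverses are again Lipschitz and strongly monotone.

(ii) Since $c\|\Delta x\|\le\kappa^{k-j}\|\Delta f_j\|\le\kappa^k\|\Delta x\|$, every $f_j$ is bi-Lipschitz on $C$. For $m_j=f_{j-1}+f_j$, (3) gives

$$\langle\Delta m_j,\Delta f_{j-1}\rangle\ge\|\Delta f_{j-1}\|^2,\qquad\langle\Delta m_j,\Delta f_j\rangle\ge\|\Delta f_j\|^2.$$

Thus $m_j$ is bi-Lipschitz, and $m_j\circ f_{j-1}^{-1}$ and $f_j\circ m_j^{-1}$ are Lipschitz and strongly monotone on their domains. Extend them by (i).

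(iii) If $\operatorname{Lip}(G-F)\operatorname{Lip}(F^{-1})<1$, then $G\circ F^{-1}\in\mathcal M$. So each coset is open. For $\varphi\in\mathcal M$, the segment $((1-t)I+t\varphi)\circ F$ joins $F$ to $\varphi\circ F$ within the coset. So each coset is path connected. ∎

The next lemma is a simple case of the affine approximation results in [11, 12].

**Lemma 3.** *Let $h$ be a real Lipschitz function on a Hilbert space $E$. For every $n\ge1$, there are $v_n,p_n\in E$ and $r_n\in(0,1]$ such that $\|p_n\|\le\operatorname{Lip}(h)$ and*

$$\left|\frac{h(v_n+r_nv)-h(v_n)}{r_n}-\langle p_n,v\rangle\right|\le\frac{\operatorname{Lip}(h)}{n}\left(2+\frac{\|v\|^2}{2}\right),\qquad\forall v\in E. \tag{4}$$

*Proof.* The constant case is trivial, so assume $\operatorname{Lip}(h)=1$. Subdividing a segment of almost maximal slope gives a point $a$, a unit vector $e$, and $s\in(0,1]$ with

$$h(a+se)-h(a-se)\ge2s(1-n^{-2}).$$

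Since $\|se\pm y\|\le s\pm\langle e,y\rangle+\|y\|^2/(2s)$, we have

$$h(a+se)-s-\frac{\|y\|^2}{2s}\le h(a+y)-\langle e,y\rangle\le h(a-se)+s+\frac{\|y\|^2}{2s}.$$

The numbers $h(a+se)-s$ and $h(a-se)+s$ enclose $h(a)$ and differ by at most $2s/n^2$. Take $v_n=a$, $p_n=e$, $r_n=s/n$, and $y=r_nv$. ∎

Let $E$ be a closed subspace of codimension two, and let $x:[0,1]\to H\setminus E$ be a path. Choose a continuous polar angle $\theta(t)$ of $P_{E^\perp}x(t)$ in the plane $E^\perp$, and put $\omega_E(x)=|\theta(1)-\theta(0)|$.

**Lemma 4.** *Let $\varphi\in\mathcal M$, and let $E$ be a closed subspace.*

(i) *The set $\varphi(E)$ is the graph of a Lipschitz map $E\to E^\perp$.*

(ii) *If $E$ and $E'=\varphi(E)$ are both closed subspaces of codimension two, then every path $x$ in $H\setminus E$ satisfies*

$$\omega_{E'}(\varphi\circ x)\le\omega_E(x)+2\pi. \tag{5}$$

*Proof.* (i) The operator $\psi=P_E\varphi|_E$ is Lipschitz and strongly monotone on $E$, so it is a bi-Lipschitz bijection of $E$. The required map is $P_{E^\perp}\varphi\circ\psi^{-1}$.

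(ii) By (i), $H$ is the direct sum of $E'$ and $E^\perp$. Let $Q$ be the projection onto $E^\perp$ along $E'$. For $y\notin E$, choose $v\in E$ with $P_E\varphi(v)=P_E\varphi(y)$. Then $Q\varphi(y)=\varphi(y)-\varphi(v)$, and

$$\langle Q\varphi(y),P_{E^\perp}y\rangle=\langle\varphi(y)-\varphi(v),y-v\rangle>0.$$

So $Q\varphi(x(t))$ and $P_{E^\perp}x(t)$ always form an acute angle. Their net changes of polar angle differ by less than $\pi$.

Next, $P_{(E')^\perp}=TQ$, where $T=P_{(E')^\perp}|_{E^\perp}$ is a linear isomorphism of planes. Write $T$ as an isometry times a symmetric positive definite operator. The positive definite factor turns every vector through an acute angle, so it alters a net change of angle by less than $\pi$. The isometry preserves the absolute value of that change. ∎

We also use ultraproducts [18]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultraproduct of Hilbert spaces $H_n$ is the Hilbert space of classes $[x_n]$ of bounded sequences, with

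$$\langle[x_n],[y_n]\rangle=\lim_{\mathcal U}\langle x_n,y_n\rangle.$$

Uniformly Lipschitz maps $F_n$ with $F_n(0)=0$ have the limit $\tilde F[x_n]=[F_nx_n]$. It is enough that they be defined on balls about $0$ whose radii tend to infinity. The limit of sets $\Sigma_n\subset H_n$ consists of the classes of bounded sequences with $x_n\in\Sigma_n$. The following facts are immediate from these definitions.

- Compositions, Lipschitz bounds, and monotonicity inequalities with uniform constants pass to the limit.
- If the $F_n$ are uniformly bi-Lipschitz bijections, then $\tilde F$ is a bi-Lipschitz bijection. It maps the limit of $\Sigma_n$ onto the limit of $F_n(\Sigma_n)$. The statement about images also holds for uniformly bi-Lipschitz embeddings.
- If $H_n=H$ and $E$ is a closed subspace of finite codimension, then the limit of the constant sequence $E$ is a closed subspace of the same codimension.

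## 3. Main Results

Call $\varphi\in\mathcal B$ *elementary* if $\varphi\in\mathcal M$, or if $\varphi-I$ takes its values in a finite-dimensional subspace. A *configuration* consists of

(i) a Hilbert space $H$ and a closed subspace $V$ of finite codimension $m$;

(ii) elementary operators $\varphi_1,\dots,\varphi_k$ on $H$.

Put $\Phi_0=I$, $\Phi_j=\varphi_j\circ\dots\circ\varphi_1$, and $\Sigma_j=\Phi_j(V)$.

**Construction 5 (magnification).** Given $a_n\in V$ and $r_n\in(0,1]$, define

$$\varphi_{j,n}(x)=\frac{\varphi_j(\Phi_{j-1}(a_n)+r_nx)-\Phi_j(a_n)}{r_n}. \tag{6}$$

Replace $H$, $V$, and $\varphi_j$ by the limits of $H$, $V$, and $\varphi_{j,n}$.

The maps (6) have the same bi-Lipschitz and monotonicity constants as $\varphi_j$. In the finite-rank case, the maps $\varphi_{j,n}-I$ take values in one fixed finite-dimensional space. Hence the result is again a configuration, and its operators fix $0$. Its partial compositions and its sets are the limits of

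$$x\mapsto\frac{\Phi_j(a_n+r_nx)-\Phi_j(a_n)}{r_n}\qquad\text{and}\qquad\frac{\Sigma_j-\Phi_j(a_n)}{r_n}. \tag{7}$$

**Proposition 6.** *Finitely many suitable magnifications turn any configuration into one in which $\Sigma_0,\dots,\Sigma_k$ are all closed linear subspaces of codimension $m$.*

*Proof.* After one magnification, all operators fix $0$. By (7), a set $\Sigma_j$ that is a closed subspace of codimension $m$ remains so under every further magnification. Suppose that this holds for $\Sigma_0,\dots,\Sigma_{j-1}$, and put $E=\Sigma_{j-1}$. We can write

$$\Sigma_j=\Gamma(E),\qquad\Gamma(v)=v+\sum_{l=1}^Nh_l(v)e_l, \tag{8}$$

where the $e_l$ are fixed vectors, the $h_l$ are real Lipschitz functions, and $\Gamma$ is a bi-Lipschitz embedding. For $\varphi_j\in\mathcal M$, this is Lemma 4(i), since $E^\perp$ is finite-dimensional. In the finite-rank case, take $\Gamma=\varphi_j|_E$.

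Apply Lemma 3 to $h_1$. Magnify with the resulting $r_n$ and with $a_n=\Phi_j^{-1}(\Gamma(v_n))\in V$. The $j$th set in (7) is the image of $E$ under

$$v\mapsto v+\sum_{l=1}^N\frac{h_l(v_n+r_nv)-h_l(v_n)}{r_n}\,e_l.$$

So the new $\Sigma_j$ again has the form (8), with the same vectors $e_l$ and the same bi-Lipschitz bounds for $\Gamma$. By (4), its first coefficient is the bounded linear functional $\langle[p_n],\cdot\rangle$.

Repeat this step for the other coefficients. A coefficient that is already linear remains linear. After $N$ steps, $\Gamma$ is an injective bounded linear operator that differs from the inclusion $E\to H$ by an operator of finite rank. It is therefore Fredholm of index $-m$, and its range is closed of codimension $m$. Induction on $j$ completes the proof. ∎

Identify $\mathbb C$ with the Euclidean plane. For $\gamma\in\mathbb R$, define

$$s_\gamma(z)=ze^{i\gamma\log|z|},\quad s_\gamma(0)=0,\qquad\hat s_\gamma(z)=ze^{i\gamma\log\sqrt{1+|z|^2}}. \tag{9}$$

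Both maps have the form $ze^{i\alpha(|z|)}$ with $|r\alpha'(r)|\le|\gamma|$. Hence they and their inverses $s_{-\gamma}$ and $\hat s_{-\gamma}$ are $(1+|\gamma|)$-Lipschitz. Also,

$$r^{-1}s_\gamma(rz)=e^{i\gamma\log r}s_\gamma(z),\qquad r>0. \tag{10}$$

**Theorem 7.** *For every $\gamma\ne0$, $k\ge1$, and $\kappa\ge1$, there is $\varepsilon=\varepsilon(\gamma,k,\kappa)>0$ with the following property. Let $V$ be any real Hilbert space, and let $G$ be a bijection of $V$ such that $G$ and $G^{-1}$ are $\kappa$-Lipschitz. Then every monotone chain of length $k$ and bound $\kappa$ on the unit ball of $\mathbb C\oplus V$ satisfies*

$$\sup_{\|x\|\le1}\|f_k(x)-(s_\gamma\oplus G)(x)\|\ge\varepsilon. \tag{11}$$

*In particular, for no $G\in\mathcal B(V)$ is $s_\gamma\oplus G$ a finite composition of Lipschitz monotone operators, even on the unit ball.*

*Proof.* Suppose otherwise. For each $n$, there are then $V_n$, $G_n$, and a chain $(f_{j,n})_{j=0}^k$ for which the supremum in (11) is at most $n^{-2}$. The maps

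$$x\mapsto n\bigl(f_{j,n}(x/n)-f_{j,n}(0)\bigr),\qquad\|x\|\le n,$$

form a chain with the same bound. By (10), its last member is within $2/n$ of

$$(z,w)\mapsto\Bigl(e^{-i\gamma\log n}s_\gamma(z),\ n\bigl(G_n(w/n)-G_n(0)\bigr)\Bigr).$$

Pass to the ultraproduct. We obtain a Hilbert space $V$ and a monotone chain on all of $\mathbb C\oplus V$ ending in

$$F(z,w)=\bigl(e^{i\theta}s_\gamma(z),G(w)\bigr),\qquad\theta\in\mathbb R,\quad G\in\mathcal B(V). \tag{12}$$

Since $F$ is bi-Lipschitz, Lemma 2(ii) gives $F=\varphi_{2k}\circ\dots\circ\varphi_1$ with $\varphi_j\in\mathcal M$. These operators and the subspace $V$ form a configuration with $m=2$.

Magnifications are centered at points of $V$. By (7) and (10), they preserve the form (12), although $V$, $\theta$, and $G$ may change. By Proposition 6, we may therefore assume that every $\Sigma_j$ is a closed subspace of codimension two. Note that $\Sigma_0=\Sigma_{2k}=V$.

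For $R>0$, consider the path $x(t)=(e^{Rt},0)$, $0\le t\le1$. It satisfies $\omega_V(x)=0$ and $\omega_V(F\circ x)=|\gamma|R$. Applying (5) to each factor yields

$$|\gamma|R\le4\pi k,$$

which is false for large $R$. This proves (11). For the last assertion, choose $\kappa$ larger than the Lipschitz constants of $G$, $G^{-1}$, and all the proposed factors. ∎

**Corollary 8.** *Write $H=\mathbb C\oplus V$.*

(i) *The operators $s_\gamma\oplus I$, $\gamma\in\mathbb R$, lie in pairwise different components of $\mathcal B(H)$. Thus, for each $\eta>0$, at least continuum many components contain an operator that is $(1+\eta)$-Lipschitz together with its inverse.*

(ii) *For $\gamma\ne0$, the real-analytic operator $\hat s_\gamma\oplus I$ ends no monotone chain on $H$.*

*Proof.* Since $s_\gamma\circ s_{\gamma'}^{-1}=s_{\gamma-\gamma'}$, part (i) follows from Theorem 7 and Lemma 2(iii).

For (ii), observe that

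$$|\hat s_\gamma(z)-s_\gamma(z)|\le\tfrac12|\gamma||z|\log(1+|z|^{-2})\le|\gamma|.$$

Suppose that a chain $(f_j)$ ends in $\hat s_\gamma\oplus I$. The rescaled chain $R^{-1}f_j(R\,\cdot)$ has the same length and bound. If $\gamma\log R\in2\pi\mathbb Z$, its last member is within $|\gamma|/R$ of $s_\gamma\oplus I$. For large such $R$, this contradicts (11). ∎

We now return to relaxed cocoercivity. The assumption in [1] is case (i) below.

**Theorem 9.** *Let $\mu,\nu,L>0$, and let $\mathcal R$ be the class of $L$-Lipschitz relaxed $(\mu,\nu)$-cocoercive operators $H\to H$.*

(i) *If $\mu L^2<\nu$, then $\mathcal R\subset\mathcal M$.*

(ii) *If $\nu\le\mu L^2<\nu+L$, then $\mathcal R\not\subset\mathcal M$. Every $g\in\mathcal R$ is inverse strongly $\varphi$-monotone for some $\varphi\in\mathcal M$ and is a composition of two members of $\mathcal M$.*

(iii) *If $\mu L^2>\nu+L$, then $\mathcal R$ contains a real-analytic, weakly continuous operator $g\in\mathcal B$, orientation preserving in finite dimensions, that is not a finite composition of Lipschitz monotone operators on $H$. Moreover, $\Psi\circ g\circ\Phi^{-1}$ is not monotone for any $\Phi,\Psi\in\mathcal F$.*

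*Proof.* (i) By (2), $\langle\Delta g,\Delta x\rangle\ge(\nu-\mu L^2)\|\Delta x\|^2$.

(ii) The operator $(z,w)\mapsto L(iz,w)$ belongs to $\mathcal R\setminus\mathcal M$. Put $\rho=\mu-\nu/L^2\in[0,1/L)$. For any $g\in\mathcal R$, (2) gives

$$\langle\Delta g,\Delta x\rangle\ge-\rho\|\Delta g\|^2,\qquad\|\Delta g\|\ge\frac{\nu}{1+\mu L}\|\Delta x\|.$$

Choose $t>L$ with $t\rho<1$. Then $\varphi=g+tI\in\mathcal M$, and

$$\langle\Delta g,\Delta\varphi\rangle\ge(1-t\rho)\|\Delta g\|^2.$$

Together with the lower bound on $\|\Delta g\|$, this shows that $g\circ\varphi^{-1}\in\mathcal M$.

(iii) For $\gamma>0$, let $g=L(1+\gamma)^{-1}(\hat s_\gamma\oplus I)$. This operator has the stated regularity and orientation, and

$$L(1+\gamma)^{-2}\|\Delta x\|\le\|\Delta g\|\le L\|\Delta x\|.$$

Consequently,

$$\langle\Delta g,\Delta x\rangle+\mu\|\Delta g\|^2\ge\left(\frac{\mu L^2}{(1+\gamma)^4}-L\right)\|\Delta x\|^2.$$

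The coefficient exceeds $\nu$ for small $\gamma$, so $g\in\mathcal R$. By Corollary 8(ii), $g$ ends no monotone chain on $H$. If $\Psi\circ g\circ\Phi^{-1}$ were monotone, it would belong to $\mathcal F$ by Lemma 2(ii). Then $g\in\mathcal F$, a contradiction. ∎

The spiral $s_\gamma\oplus I$ changes only two coordinates. In infinite dimensions, one might hope to recover all of $\mathcal B$ by also admitting finite-rank perturbations of the identity as factors. The next construction rules this out.

**Construction 10.** Let $H$ be infinite-dimensional, let $e_0,e_1,\dots$ be orthonormal, and put $V=e_0^\perp$. Fix $\eta\in(0,1]$. Choose a smooth function $\chi$ with compact support in $(-1,1)$ and $\chi=1$ on $[-1/2,1/2]$. For $\beta\in(0,1)$, define a map of the plane by

$$T(t,u)=(t,u)+\chi(u)\bigl[\sigma(t)+u\,\mathbf n(t)-(t,u)\bigr], \tag{13}$$

where $\sigma(t)=(t,\beta\sin t)$ and $\mathbf n(t)$ is its upward unit normal.

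As $\beta\to0$, the map $T-I$ and its first two derivatives tend uniformly to zero. Fix $\beta$ so small that $T$ is a diffeomorphism and

$$\|T-I\|_\infty\le1,\qquad\operatorname{Lip}(DT)\le1,\qquad\|DT\|,\ \|(DT)^{-1}\|\le\sqrt{1+\eta}.$$

Put $q=\beta/8800$ and $r_j=q^j$. For $j\ge1$, let $T_j:H\to H$ act by $r_jT(\cdot/r_j)$ on the coordinates $(\langle x,e_j\rangle,\langle x,e_0\rangle)$, and as the identity on their orthogonal complement. Define

$$W_0=I,\qquad W_j=T_1\circ\dots\circ T_j,\qquad W=\lim_{j\to\infty}W_j. \tag{14}$$

**Theorem 11.** *Let $H$ be infinite-dimensional. The limit (14) exists and is a bijection, and $W$ and $W^{-1}$ are $(1+\eta)$-Lipschitz. Moreover:*

(i) *$W$ is not a finite composition of elementary operators.*

(ii) *No finite composition of elementary operators maps $\Omega=W(\{x:\langle x,e_0\rangle\ge0\})$ onto a convex set.*

*Proof.* **Step 1: the distortion does not accumulate.** We show that every $T_a\circ\dots\circ T_b$, $a\le b$, and its inverse are $(1+\eta)$-Lipschitz. Fix $x$, and put $u=\langle x,e_0\rangle$. If $|u|\ge r_a$, the derivative at $x$ is the identity. Otherwise, let $m\in[a,b]$ be the largest index with $|u|<r_m$. The maps $T_j$ with $m<j\le b$ are the identity near $x$.

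Each $T_j$ preserves the slab $|u|<r_j$, and $r_j<r_{j-1}/2$. Hence every $T_j$ with $a\le j<m$ is evaluated in the region where $\chi=1$. There the partial derivatives $\sigma'+u\mathbf n'$ and $\mathbf n$ of $T$ are orthogonal, and the second has length one.

Thus $DT_j=O_jD_j$ at these points. Here $O_j$ is orthogonal and acts only on $\operatorname{span}(e_j,e_0)$, while $D_j$ rescales only $e_j$, by a factor between $(1+\eta)^{-1/2}$ and $(1+\eta)^{1/2}$. Since $D_j$ commutes with $O_l$ for $l\ne j$, the full derivative is

$$(O_a\cdots O_{m-1})(D_a\cdots D_{m-1})\,DT_m.$$

The $D_j$ act on different coordinates. So this operator and its inverse have norm at most $1+\eta\le2$.

It follows that $\|W_j-W_{j-1}\|_\infty\le2r_j$ and $\|W_j^{-1}-W_{j-1}^{-1}\|_\infty\le r_j$. Both sequences converge uniformly, to mutually inverse $(1+\eta)$-Lipschitz maps. Summing the first bound and telescoping the chain rule gives

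$$\|W-W_j\|_\infty\le3qr_j,\qquad\operatorname{Lip}(DW_j)\le\sum_{l=1}^j\frac8{r_l}\le\frac{11}{r_j}. \tag{15}$$

**Step 2: the image of $V$ is nowhere flat.** For $c>0$, call a set $\Sigma$ *$c$-rough* if, for every $p\in\Sigma$, $r\in(0,1]$, and unit vector $e$, some $p'\in\Sigma$ satisfies

$$\|p'-p\|\le r,\qquad|\langle p'-p,e\rangle|\ge cr. \tag{16}$$

We claim that $W(V)$ is $c$-rough with $c=\beta q/112$.

Fix $x\in V$, a unit vector $e$, and $j\ge1$. Write

$$\xi=DW_{j-1}(T_jx)^*e=\xi_0e_0+\xi',\qquad\xi'\in V.$$

By Step 1, $\|\xi\|\ge1/2$. For $y\in V$ with $\|y-x\|\le7r_j$, put

$$\psi(y)=\langle\xi,T_jy-T_jx\rangle=\langle\xi',y-x\rangle+\xi_0\beta r_j\left(\sin\frac{\langle y,e_j\rangle}{r_j}-\sin\frac{\langle x,e_j\rangle}{r_j}\right).$$

Taylor's formula and (15) yield

$$|\langle Wy-Wx,e\rangle-\psi(y)|\le6qr_j+\frac{11(14r_j)^2}{2r_{j-1}}\le1100qr_j=\frac{\beta r_j}{8}. \tag{17}$$

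Let $M$ be the supremum of $|\psi|$ on this ball. On the line $x+\mathbb Re_j$, there is a point within $\pi r_j/2$ of $x$ at which the first sine equals $\pm1$. The second difference of $\psi$ at that point, with step $\pi r_je_j$, gives $\beta r_j|\xi_0|\le M$. Moving from $x$ in the direction of $\xi'$ then gives $7r_j\|\xi'\|\le3M$. Therefore

$$\frac12\le|\xi_0|+\|\xi'\|\le\frac{10M}{7\beta r_j},$$

and $M>\beta r_j/4$. By (17), some $y\in V$ satisfies

$$\|Wy-Wx\|\le14r_j,\qquad|\langle Wy-Wx,e\rangle|\ge\beta r_j/8.$$

Given $r\in(0,1]$, take the least $j\ge1$ with $14r_j\le r$. Then $r_j>qr/14$, which proves the claim.

**Step 3: roughness prevents factorization.** Property (16) is preserved, with the same $c$, by translations, by dilations of ratio at least one, and by limits in ultraproducts. It is therefore preserved by magnification.

If $W$ were a composition of elementary operators, these operators and $V$ would form a configuration whose last set is $c$-rough. Proposition 6 would turn that set into a closed hyperplane. A hyperplane violates (16) when $e$ is its normal. This proves (i).

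For (ii), suppose that $K=\Phi(\Omega)$ is convex, where $\Phi$ is a composition of elementary operators. The set $K$ is closed, has interior points, and has boundary $\Phi(W(V))$. By convexity, this boundary coincides near any of its points with the graph of a real Lipschitz function $h$ over a closed hyperplane $E$. Extend $h$ to a Lipschitz function on $E$, and let $e$ be the corresponding unit normal.

The graph is $\Psi(E)$, where $\Psi(x)=x+h(P_Ex)e$. Replacing $h$ by $th$, $0\le t\le1$, shows that $\Psi\in\mathcal F$ by Lemma 2(iii). Inverses of elementary operators are elementary, so $\Phi^{-1}\circ\Psi$ and $E$ define a configuration. Its last set coincides with $W(V)$ near one point. Magnifying at the preimage of that point, with radii tending to zero, makes the last set $c$-rough. Proposition 6 gives the same contradiction. ∎

Part (ii) concerns the solution sets that these methods can describe. Sets of the form $\varphi^{-1}(K)$ with $K$ convex, such as those in [1], do not include all bi-Lipschitz images of a half-space, even when $\varphi$ ranges over the whole group $\mathcal F$.

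**Remark 12.** In infinite dimensions, Theorem 7 cannot be obtained by restricting the operator to a finite-dimensional subspace. Write $H=\mathbb C\oplus\mathbb C\oplus V'$. Two Lipschitz shears and one rotation, all in $\mathcal F$, give

$$(z,0,w)\mapsto(z,s_\gamma(z),w)\mapsto(0,s_\gamma(z),w)\mapsto(s_\gamma(z),0,w).$$

Hence $s_\gamma\oplus I$ agrees with a member of $\mathcal F$ on a subspace of codimension two. That subspace can be chosen to contain any prescribed finite-dimensional subspace, without changing the number of factors or their constants.
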